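\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\miss}{\mathrm{miss}}

\begin{document}
\begin{frontmatter}

\title{Preferred Semantics with Probabilistic Attacks: Tight Sum-Product Bounds on Almost Every Argument Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When only arguments are uncertain, Liao, Xu and Huang express the probability $p(E^{pr})$ that a set $E$ is a preferred extension as a sum over subsets of the arguments unrelated to $E$. They leave open the model in which attacks are uncertain as well, where $n$ arguments can give rise to $2^{\Theta(n^2)}$ possible worlds. We study this model from two perspectives.
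First, we consider sum-product circuits, which add and multiply the input probabilities, their complements and nonnegative constants. Under complete and grounded semantics, size $2^{O(n)}$ always suffices. Under preferred semantics, on a random graph of density $q$, the optimal size is with high probability $2^{\Theta(\mu)}$, where $\mu=q(n-|E|)^2$, simultaneously for all $E$ for which $\mu$ exceeds a constant multiple of $n$. Enumerating the possible worlds outside $E$ is therefore optimal up to a constant factor in the exponent. The lower bound is unconditional, and it also holds for circuits that are correct only within an arbitrary finite factor.
Second, we consider unrestricted algorithms. Assuming the randomized Exponential Time Hypothesis, computing $p(E^{pr})$ exactly takes time $2^{\Omega(m/\log m)}$ on random graphs with about $m$ attacks and random probabilities of $\Theta(\log n)$ bits, provided that $|E|\le n/2$ and $m/n$ exceeds a constant. With $n^2$-bit probabilities, this holds even for algorithms that succeed on a vanishing fraction of the inputs.
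\end{abstract}

\end{frontmatter}

\section{Introduction}

An argument graph in the sense of Dung \cite{Dung} consists of arguments and attacks. A semantics selects the sets of arguments, called extensions, that can be accepted together. Li, Oren and Norman \cite{Li} let each argument and each attack appear independently with a given probability. Each outcome is a subgraph, or possible world, and a basic task is to find the probability $p(E^\sigma)$ that a set $E$ is an extension under a semantics $\sigma$. The task is polynomial under admissible and stable semantics, and $FP^{\sharp P}$-complete under complete, grounded and preferred semantics \cite{FFP}.

Liao, Xu and Huang \cite{Liao} asked how far the enumeration of possible worlds can be avoided. For certain attacks, they characterized the subgraphs that have the extension $E$. Under complete and preferred semantics this gives formulas with at most $2^k$ terms, where $k$ is the number of \emph{remaining} arguments: those outside $E$ that neither attack $E$ nor are attacked by it. In their experiments on random graphs with random probabilities, denser graphs were easier. Uncertain attacks are the first item in their list of future work.

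With uncertain attacks there is much more to be saved. A graph with $n$ arguments and $m$ attacks has up to $2^{n+m}$ possible worlds, but only $2^n$ candidate extensions. The known translation into certain attacks adds arguments for every attack \cite{MB,Zaninotto}, so it saves nothing. This suggests the following question.

\begin{description}
\item[Intuitive question] When attacks are uncertain, can $p(E^\sigma)$ still be computed by going through sets of arguments, or must one go through sets of attacks?
\end{description}

Completeness for $FP^{\sharp P}$ does not distinguish $2^n$ from $2^{n^2}$, and it says nothing about typical graphs. We therefore divide the question into two problems.

\begin{description}
\item[Research problem 1] How large must a formula for $p(E^\sigma)$ be on a typical graph, if it is built from sums and products like those of \cite{Liao} and may reuse subexpressions?
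\item[Research problem 2] Can an algorithm of any other kind do much better on random inputs?
\end{description}

For the first problem, complete and grounded semantics have sum-product circuits of size $2^{O(n)}$ on every graph. Preferred semantics is different. Let each attack belong to the graph with probability $q$, and put $\mu=q(n-|E|)^2$. Theorem~\ref{th-circuit} shows that, with high probability, the optimal size is $2^{\Theta(\mu)}$ for every $E$ with $\mu\ge Kn$, where $K$ is a constant. Once attention is restricted to the arguments outside $E$, no further characterization of subgraphs can improve such circuits by more than a constant factor in the exponent. In particular, greater density now raises the cost.

For the second problem, assume the randomized Exponential Time Hypothesis. Theorem~\ref{th-average} gives a lower bound of $2^{\Omega(m/\log m)}$ for exact computation on random graphs with random probabilities of sufficient precision, where $m=qn^2\ge Kn$ and $|E|\le n/2$. A factor $\log m$ remains between this exponent and that of enumeration, and we do not close this gap.

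Section 2 fixes the notation. Section 3 shows that the preferred subgraphs of a small graph can encode many constraints. Section 4 finds these encodings inside random graphs. Sections 5 and 6 address the two research problems. Section 7 discusses related work and the sources of our techniques, and Section 8 concludes.

\section{Preliminaries}

\subsection{Classical abstract argumentation}

An \emph{argument graph} is a finite directed graph $G=(A,R)$. If $(u,v)\in R$, then $u$ \emph{attacks} $v$. For $S\subseteq A$, we write $S^+$ for the set of arguments attacked by a member of $S$.

\begin{definition}
A set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, and it \emph{defends} $v$ if all attackers of $v$ lie in $S^+$. A conflict-free set is \emph{admissible} if it defends its members, \emph{complete} ($co$) if it defends exactly its members, and \emph{stable} ($st$) if $S\cup S^+=A$. The \emph{grounded} extension ($gr$) is the least complete set. A \emph{preferred} extension ($pr$) is a maximal admissible set.
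\end{definition}

The grounded extension is reached from $\emptyset$ by repeatedly passing to the set of defended arguments \cite{Dung}.

\subsection{Probabilistic abstract argumentation}

\begin{definition}
A \emph{probabilistic argument graph} (PrAG) is a triple $(A,R,p)$ with $p:A\cup R\to[0,1]$. Each $x\in A\cup R$ is drawn independently with probability $p(x)$. The resulting \emph{world} consists of the drawn arguments and the drawn attacks between them. The probability that $E$ is a $\sigma$-extension of the world is denoted by $p(E^\sigma)$.
\end{definition}

We put $n=|A|$ and $\bar p(x)=1-p(x)$. For fixed $G$ and $E$, the value $p(E^\sigma)$ is a multilinear polynomial in the $p(x)$ with integer coefficients. Following \cite{Liao}, a world that has $E$ as a preferred extension is called a \emph{preferred subgraph} with respect to $E$.

\subsection{Sum-product circuits and random graphs}

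\begin{definition}
A \emph{sum-product circuit} $\Gamma$ for $G$ is an acyclic circuit with binary gates $+$ and $\times$, whose leaves are nonnegative real constants or values $p(x),\bar p(x)$ with $x\in A\cup R$. Its size is its number of nodes. It \emph{approximates} $p(E^\sigma)$ if there is a finite $\lambda\ge1$ such that
\[
\lambda^{-1}p(E^\sigma)\le\Gamma(p)\le\lambda\,p(E^\sigma)\qquad\text{for all }p:A\cup R\to[0,1].
\]
It \emph{computes} $p(E^\sigma)$ if this holds with $\lambda=1$.
\end{definition}

Both $\Gamma$ and $\lambda$ may depend arbitrarily on $G$ and $E$, and the time needed to find $\Gamma$ is not counted. The sum over possible worlds is such a circuit, and so are the formulas in Propositions 6--10 of \cite{Liao}. So is the evaluation of an ordered decision diagram, or of a deterministic decomposable Boolean circuit, that represents the relevant subgraphs.

The random graph $D(n,q)$ has arguments $1,\dots,n$ and contains each attack between distinct arguments independently with probability $q$. This randomness chooses the input graph. It is separate from the drawing of a world. Logarithms are to base 2.

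\section{Properties encoded by preferred subgraphs}

The empty set is a preferred extension exactly when there is no nonempty admissible set. We use this condition to say that no constraint in a long list is violated. The variables of the constraints will be attacks, and an admissible set will select one constraint and inspect its variables.

\begin{definition}
A \emph{checker} $C$ is an acyclic Boolean circuit of NOR gates of arbitrary fan-in, with an output gate $o$, whose wires are divided into \emph{fixed wires} and \emph{cells}. Its \emph{size} is the number of nodes and fixed wires; cells are not counted. For a set $X$ of cells, $C[X]$ is obtained by deleting all other cells. We say that $C$ \emph{accepts} $X$ if $C[X]$ outputs $0$ on every input.
\end{definition}

Define an argument graph $H[X]$ as follows. The nodes of $C[X]$ are arguments and its wires are attacks. For each input $z$, add an argument $\bar z$ in mutual attack with $z$. Finally, add an argument $w$ that is attacked by $o$ and attacks every argument, including itself. The attacks of $H[\emptyset]$ are called \emph{fixed}. The number of arguments and fixed attacks is linear in the size of $C$.

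\begin{proposition}\label{p-checker}
$C$ accepts $X$ if and only if $H[X]$ has no nonempty admissible set.
\end{proposition}

\begin{proof}
Suppose that some input gives output $1$. The nodes of value $1$, together with the arguments $\bar z$ for inputs $z$ of value $0$, form a nonempty stable extension.

Conversely, let $S\ne\emptyset$ be admissible. Then $w\notin S$ and $S$ attacks $w$, so $o\in S$. Give an input $z$ the value $1$ exactly when $z\in S$. We show in topological order that nodes in $S$ have value $1$ and nodes in $S^+$ have value $0$. This holds for inputs. A gate in $S$ has all its predecessors in $S^+$, so it has value $1$. A gate in $S^+$ has a predecessor in $S$, so it has value $0$. Hence the output is $1$. \qed
\end{proof}

\begin{example}
Take an input $z$, a gate $g$ with the fixed wire $(z,g)$, and an output gate $o$ with the cells $(z,o)$ and $(g,o)$. Only the set of both cells is accepted. If, for instance, $(g,o)$ is missing, then $\{\bar z,g,o\}$ is admissible. When everything except the cells is certain, $p(\emptyset^{pr})=p(z,o)\,p(g,o)$.
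\end{example}

A checker can address far more cells than it has nodes.

\begin{proposition}\label{p-table}
Let $a,a'$ be powers of two and let $\ell\ge1$. There is a subcircuit of size $O(a+a'\ell)$ with cells $(i,j,t)$, where $1\le i\le a$, $1\le j\le a'$ and $1\le t\le\ell$, that behaves as follows. Given the address $(i,j)$ in binary, its $t$-th output is $1$ exactly when the cell $(i,j,t)$ is present.
\end{proposition}

\begin{proof}
Binary trees of partial conjunctions, of total size $O(a+a')$, give gates $\alpha_i$ and $\beta_j$ such that $\alpha_i=1$ exactly when the first coordinate is $i$, and $\beta_j=0$ exactly when the second is $j$. For all $j,t$, take a gate $g_{j,t}$ with a fixed wire from $\beta_j$. The cell $(i,j,t)$ is a wire from $\alpha_i$ to $g_{j,t}$. The $t$-th output is the NOR of $g_{1,t},\dots,g_{a',t}$.

At address $(i,j)$ we have $g_{j',t}=0$ for $j'\ne j$, while $g_{j,t}=0$ exactly when $(i,j,t)$ is present. \qed
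\end{proof}

We call this subcircuit an $(a,a',\ell)$-\emph{table}. From now on, every cell belongs to a table. A random graph will not supply all cells, so the constructions must tolerate some loss.

\begin{definition}
A set $Y$ of cells is \emph{ample} if it omits at most a fraction $10^{-5}$ of the cells of each table. A \emph{setting in $Y$} is a pair $(X_0,V)$ of disjoint subsets of $Y$. Its \emph{family} is
\[
\mathcal F=\{X\subseteq V\mid C\text{ accepts }X_0\cup X\}.
\]
\end{definition}

First, we encode the independent sets of an expander. Let $B_r$ be the bipartite graph whose sides are two copies of $\mathbb Z_r^2$, with $(i,j)$ on the left adjacent to
\[
(i,j),\quad(i,i+j),\quad(i,i+j+1),\quad(i+j,j),\quad(i+j+1,j)
\]
on the right. Its degrees are at most $5$. Gabber and Galil \cite{GG} proved that every set $S$ on the left has at least $|S|+d_0|S|(1-|S|/r^2)$ neighbours, where $d_0=(2-\sqrt3)/4$.

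\begin{proposition}\label{p-expander}
For each power of two $r\ge2$, there is a checker of size $O(r)$ with six tables that has the following property. For every ample $Y$, there are a set $U$ of at least $3r^2/2$ vertices of $B_r$ and a setting in $Y$ with $V=\{x_u,x'_u\mid u\in U\}$ such that:
\begin{enumerate}
\item the members of $\mathcal F$ of minimum cardinality are the sets
\[
\{x_u\mid u\in J\}\cup\{x'_u\mid u\in U\setminus J\},
\]
where $J\subseteq U$ is independent in $B_r$;
\item every partition of $U$ into two parts of size at least $|U|/3$ is crossed by at least $r^2/250$ edges.
\end{enumerate}
\end{proposition}

\begin{proof}
Use three $(r,r,1)$-tables for each side, so that each vertex $u$ has three cells $f_u,x_u,x'_u$. The input names an edge $uv$ by its left end $u$ and one of the five maps. A circuit of size polynomial in $\log r$ computes $v$, and the six cells of $u$ and $v$ are read. The output is $1$ exactly when $x_u$ and $x_v$ are both present, or when for some $y\in\{u,v\}$ the cell $f_y$ is present and $x_y,x'_y$ are both absent.

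Let $U$ consist of the vertices whose three cells lie in $Y$, and put $X_0=\{f_u\mid u\in U\}$. At most $6\cdot10^{-5}r^2$ vertices are outside $U$. A set $X\subseteq V$ lies in $\mathcal F$ exactly when it meets each pair $\{x_u,x'_u\}$ and $\{u\mid x_u\in X\}$ is independent. This proves the first claim.

For the second, add the vertices outside $U$ to one of the parts. Both parts have at least $r^2/2$ vertices. Let $e$ edges of $B_r$ cross this partition, and let $S,S'$ be the left and right vertices of one part. The identity matching gives $\bigl||S|-|S'|\bigr|\le e$. Hence $S$ has at most $|S'|+e\le|S|+2e$ neighbours. If $e\le r^2/10$, then $0.2\le|S|/r^2\le0.8$, so $2e\ge0.16\,d_0r^2$. In every case, $e\ge r^2/200$. At most $3\cdot10^{-4}r^2$ of these edges have an end outside $U$, which leaves at least $r^2/250$. \qed
\end{proof}

Second, we encode an arbitrary sparse formula, by storing its clauses in a further table. We assume that clauses are nonempty and contain no variable twice.

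\begin{proposition}\label{p-cnf}
Fix $\kappa$ and $\Delta$. For each $N\ge2$, one can construct in time $N^{O(1)}$ a checker of size $O(\sqrt{N\log N})$ with $\kappa\Delta+1$ tables that has the following property. Let $Y$ be ample, and let $\varphi$ be a $\kappa$-CNF with $N$ variables, each occurring in at most $\Delta$ clauses. Then one can find in polynomial time a setting in $Y$, and a bijection between $V$ and the variables, under which $\mathcal F$ is the set of models of $\varphi$.
\end{proposition}

\begin{proof}
Put $D=\kappa\Delta$ and choose a power of two $r$ with $2N\le r^2<8N$. Take $D$ tables of type $(r,r,1)$, called variable tables. A clause that uses at most one cell of each variable table can be described by $\ell=D(2\log r+2)$ bits. For each table, the description gives an address and says whether that cell occurs positively, negatively or not at all.

Take also an $(a,a',4\ell)$-table, the clause table, with
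\[
a=\Theta(\sqrt{N\log N}),\qquad a'=\Theta(\sqrt{N/\log N}),\qquad aa'\ge2\Delta N.
\]
The input of the checker is an address of the clause table. The $4\ell$ bits found there are read as $2\ell$ pairs, where $10$ means $0$, $01$ means $1$, and other pairs are blank. A circuit of size $\ell^{O(1)}$ deletes the blanks. If the result is not a clause description, the output is $0$. Otherwise the checker reads the variable tables at the addresses described, and outputs $1$ exactly when the clause is false. By Proposition~\ref{p-table}, the size is $O(\sqrt{N\log N})$.

Now let $\varphi$ and $Y$ be given. A variable shares a clause with fewer than $D$ others. Colour the variables greedily with $D$ colours, so that the variables of each clause have different colours. Assign to each variable its own cell of $Y$ in the table of its colour. These cells form $V$.

Call an address of the clause table usable if at least $\ell$ of its pairs have both cells in $Y$. An address that is not usable has lost more than a quarter of its cells. So at least half of the addresses, and hence at least $\Delta N$, are usable. Write each clause at its own usable address, in $\ell$ intact pairs, and let $X_0$ consist of the cells that hold a $1$. Then $X_0\cup X$ is accepted exactly when $X$ satisfies every clause. \qed
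\end{proof}

\section{Preferred subgraphs of a random argument graph}

A table is a complete bipartite graph, whereas a sparse random graph has no large dense subgraph. We therefore represent each argument by a tree, whose vertices together have many incoming and outgoing attacks. A vertex of a rooted tree is called even or odd according to its depth, and it counts as its own descendant.

\begin{definition}
A \emph{stretching} of an argument graph $H$ is obtained as follows. Each argument $v$ is replaced by a rooted tree $T_v$, with attacks directed away from the root and a distinguished even vertex $\hat v$. The trees are disjoint. Each attack $(u,v)$ is replaced by one \emph{cross attack}, from an even descendant of $\hat u$ to an even proper ancestor of $\hat v$. Every root is required to receive a cross attack.
\end{definition}

\begin{proposition}\label{p-stretch}
A stretching of $H$ has a nonempty admissible set if and only if $H$ has one.
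\end{proposition}

\begin{proof}
Note that the odd vertices of $T_v$ and the descendants of $\hat v$ are attacked only by their parents.

$(\Leftarrow)$: Let $S\ne\emptyset$ be admissible in $H$. For $v\in S^+$, let $y_v$ be the vertex of least depth in $T_v$ that receives a cross attack from a tree $T_u$ with $u\in S$. Let $S^*$ consist of the even vertices of $T_v$ for $v\in S$, and the odd descendants of $y_v$ for $v\in S^+$.

Tree attacks change parity, cross attacks join even vertices, and $S\cap S^+=\emptyset$. Hence $S^*$ is conflict-free. For $v\in S^+$, it attacks all even descendants of $y_v$, which include those of $\hat v$. So it defends its odd members. An even member can be attacked in two ways. Its parent is attacked by its grandparent, which is in $S^*$. A cross attack on it comes from an even descendant of some $\hat u$, where $u\in S^+$ because $S$ is admissible. So $S^*$ is admissible.

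$(\Rightarrow)$: Let $S^*\ne\emptyset$ be admissible in the stretching, and put $S=\{v\mid\hat v\in S^*\}$. We use three observations.
\begin{enumerate}
\item[(a)] If an even vertex is in $S^*$, so are its even ancestors. Indeed, only its grandparent can defend it against its parent.
\item[(b)] If $S^*$ attacks an even vertex of $T_v$, then $v\in S^+$. Take such a vertex of least depth. It has no parent in $S^*$, since otherwise $S^*$ would attack its grandparent. So it is attacked by a member of $S^*$ that is an even descendant of some $\hat u$, and $u\in S$ by (a).
\item[(c)] If $S^*$ attacks an even descendant $x$ of $\hat u$, then $u\notin S$. If $x\ne\hat u$, the parent of $x$ is in $S^*$, so $S^*$ attacks the grandparent of $x$. By induction, $S^*$ attacks $\hat u$.
\end{enumerate}
Let $v\in S$ and let $(u,v)$ be an attack. By (a), the target of its cross attack is in $S^*$, so $S^*$ attacks the source. By (b) and (c), $u\in S^+\setminus S$. Thus $S$ is admissible.

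If $S^*$ contains an odd vertex, it attacks the parent of that vertex. If it contains an even vertex, then by (a) it contains a root, and so it attacks the source of a cross attack. In either case, (b) gives $S\ne\emptyset$. \qed
\end{proof}

\begin{definition}
An \emph{embedding} of a checker in a graph consists of a subgraph $G^*$, an ample set $Y$, and distinct further attacks $e_y$ $(y\in Y)$ of the graph between arguments of $G^*$. For every $X\subseteq Y$, adding the attacks $e_y$ $(y\in X)$ to $G^*$ must give a stretching of $H[X]$.
\end{definition}

Suppose that a checker is embedded in the subgraph of $G$ induced by $A\setminus E$, and let $(X_0,V)$ be a setting in $Y$. Give probability $1$ to the arguments of $E$, to all of $G^*$, and to $e_y$ for $y\in X_0$. Give an arbitrary probability $p_y$ to $e_y$ for $y\in V$, and probability $0$ to everything else. The arguments of $E$ are then isolated, so $E$ is preferred exactly when the rest of the world has no nonempty admissible set. Propositions~\ref{p-checker} and~\ref{p-stretch} give
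\begin{equation}\label{e-family}
p(E^{pr})=\sum_{X\in\mathcal F}\ \prod_{y\in X}p_y\prod_{y\in V\setminus X}(1-p_y).
\end{equation}

We now show that embeddings exist. The failure probability is exponentially small in the number of attacks, which will allow us to treat all sets $E$ at once.

\begin{proposition}\label{p-embed}
There are constants $\gamma,K_0>0$ with the following property. Let $qk\ge K_0$ and $\mu=qk^2$. Generate $D(k,q)$ as the union of independent graphs $G_1\sim D(k,q/2)$ and $G_2\sim D(k,q/(2-q))$. Then, outside an event of probability at most $2^{-\gamma\mu}$, every checker of size at most $\gamma\sqrt\mu$ with at most $100$ tables has an embedding in $G_1\cup G_2$. Given such $G_1,G_2$ and the checker, a randomized polynomial-time procedure finds one with probability at least $0.99$.
\end{proposition}

\begin{proof}
The union has the right distribution, since $(1-q/2)(1-q/(2-q))=1-q$. We take $\gamma$ sufficiently small and then $K_0$ sufficiently large. Note that $\mu\ge K_0^2$.

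\emph{A long path.} The probability that $G_1$ has two disjoint sets of $\lceil k/4\rceil$ arguments with no attack from the first to the second is at most $4^ke^{-\mu/32}\le e^{-\mu/64}$. Assume that there are no such sets, and run depth-first search on $G_1$. At some moment there are equally many finished and unvisited vertices. No attack leads from the former to the latter, so each set has fewer than $k/4$ elements. The stack is then a directed path with more than $k/2$ vertices.

\emph{Segments.} Put $t=\lceil8/\sqrt q\,\rceil$. Cut from the path
\[
h=\lfloor k/(12t)\rfloor\ge\sqrt\mu/120
\]
disjoint segments, each with positions $0,\dots,6t-1$. In a segment $Q$, let $Z_1(Q)$, $Z_2(Q)$ and $Z_3(Q)$ be the even positions in its first, second and last third. Let $Z_4(Q)$ be the odd positions in its last third. Each of these sets has $t$ elements. An ordered pair $(Q,Q')$ of distinct segments is \emph{good} if $G_2$ has attacks
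\[
Z_3(Q)\to Z_1(Q'),\qquad Z_3(Q)\to Z_2(Q'),\qquad Z_4(Q)\to Z_1(Q').
\]
Given $G_1$, the pairs are bad independently, each with probability at most $3e^{-qt^2/2}\le3e^{-32}<\eta$, where $\eta=10^{-10}$. By Chernoff's bound, there are at most $2\eta h^2$ bad pairs, except with probability $e^{-\eta h^2/3}$. The two exceptional events have total probability at most $2^{-\gamma\mu}$. Assume that neither occurs.

\emph{Arguments and cells.} Call a segment \emph{poor} if it belongs to more than $h/10$ bad pairs. At most $40\eta h$ segments are poor. By the choice of $\gamma$, the graph $H[\emptyset]$ has at most $h/2$ arguments and attacks in total. Map its arguments $v$ to segments $Q_v$ that are not poor, by a uniformly random injection. Let $\hat v$ be position $4t$ of $Q_v$.

Let $Y$ consist of the cells $(u,v)$ for which $(Q_u,Q_v)$ is good, and choose $e_{(u,v)}$ from $Z_3(Q_u)$ to $Z_2(Q_v)$. Each cell is missing from $Y$ with probability at most $3\eta$. Applying Markov's inequality to each table shows that $Y$ is ample with probability at least $1-100\cdot3\eta\cdot10^5>0.99$.

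\emph{Fixed attacks.} For each fixed attack $(u,v)$ in turn, choose an unused segment $Q$ such that $(Q_u,Q)$ and $(Q,Q_v)$ are good. At most $h/2+2h/10$ segments are excluded, so this is possible. Choose attacks from $Z_3(Q_u)$ to some $x\in Z_1(Q)$, and from some $x'\in Z_4(Q)$ to $Z_1(Q_v)$. The first attack, followed by the path from $x$ to $x'$ in $Q$, is attached to $Q_u$ as a branch. This branch has even length. The second attack serves as the cross attack for $(u,v)$.

Every argument $v$ receives a fixed attack from $w$. Delete the part of $Q_v$ before the earliest vertex at which a fixed cross attack arrives. What remains of $Q_v$, with its branches, is $T_v$. Its root lies in $Z_1(Q_v)$, so parities are unchanged and no target of a cross attack is deleted. The trees and the fixed cross attacks form $G^*$. For every $X\subseteq Y$, all conditions on a stretching of $H[X]$ now hold. \qed
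\end{proof}

\section{Formulas for the semantics of probabilistic argumentation}

\subsection{Upper bounds}

For $X\subseteq A$ and $v\in A$, put
\[
\miss(X,v)=\prod_{u\in X,\ (u,v)\in R}\bar p(u,v),\qquad \hit(X,v)=1-\miss(X,v).
\]
The value $\hit(X,v)$ has a sum-product circuit of size $O(n)$, obtained by summing over the first attack that is drawn. The characterizations of \cite{Liao} now extend directly.

\begin{proposition}\label{p-upper}
Let $k=|A\setminus E|$, and let $m_E$ be the number of attacks inside $A\setminus E$. Then $p(E^{co})$ and $p(E^{pr})$ are computed by sum-product circuits of sizes $2^kn^{O(1)}$ and $2^{k+m_E}n^{O(1)}$, respectively.
\end{proposition}

\begin{proof}
The probability that $E$ is present and conflict-free is $P_E=\prod_{v\in E}p(v)\miss(E,v)$. Given this, $E$ is admissible exactly when each $v\notin E$ is in one of two states. Either $v$ is absent or attacked by $E$, or $v$ is present and has no attack to or from $E$. The probabilities of these states are
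\begin{align*}
\mathrm{out}(v)&=\bar p(v)+p(v)\hit(E,v),\\
\mathrm{rem}(v)&=p(v)\miss(E,v)\prod_{u\in E}\miss(\{v\},u).
\end{align*}
Let $B$ be the set of arguments in the second state. By Propositions 3 and 4 of \cite{Liao}, the admissible set $E$ is complete exactly when every member of $B$ is attacked from $B$. It is preferred exactly when the world restricted to $B$ has no nonempty admissible set. Let $\pi_{co}(B)$ and $\pi_{pr}(B)$ be the probabilities of these two conditions, which concern only the attacks inside $B$. By independence,
\[
p(E^\sigma)=P_E\sum_{B\subseteq A\setminus E}\pi_\sigma(B)\prod_{v\in B}\mathrm{rem}(v)\prod_{v\in A\setminus(E\cup B)}\mathrm{out}(v).
\]
Here $\pi_{co}(B)=\prod_{v\in B}\hit(B,v)$, and $\pi_{pr}(B)$ is a sum of at most $2^{m_E}$ products. \qed
\end{proof}

Under grounded semantics, we group the worlds by the order in which the arguments are decided.

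\begin{proposition}\label{p-grounded}
$p(E^{gr})$ is computed by a sum-product circuit of size $5^nn^{O(1)}$.
\end{proposition}

\begin{proof}
Let $L_0$ be the set of absent arguments. We define layers $L_1,\dots,L_{2n}$, writing $I_i$ and $O_i$ for the unions of the odd and of the even layers of index at most $i$. Among the arguments in no earlier layer, $L_i$ contains:
\begin{itemize}
\item for odd $i$, those whose drawn incoming attacks all come from $O_{i-1}$;
\item for even $i$, those with a drawn incoming attack from $I_{i-1}$.
\end{itemize}
Then $I_{2j}$ is the $j$-th step of the defence iteration, so $I_{2n}$ is the grounded extension.

Fix disjoint sets $L_0,\dots,L_{2n}$. By induction on $i$, they are the layers exactly when each argument passes the test for its own layer, if it has one, and fails all earlier tests. For an argument $v$, this event depends only on $v$ and its incoming attacks. These events are therefore independent, and their probabilities are
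\[
\begin{array}{ll}
\bar p(v)&\text{if }v\in L_0,\\
p(v)\,\miss(A\setminus L_0,v)&\text{if }v\in L_1,\\
p(v)\,\miss(A\setminus O_{i-1},v)\,\hit(L_{i-1},v)&\text{if }v\in L_i,\ i\ge3\text{ odd},\\
p(v)\,\miss(I_{i-2},v)\,\hit(L_{i-1},v)&\text{if }v\in L_i,\ i\ge2\text{ even},\\
p(v)\,\miss(I_{2n},v)\,\hit(A\setminus(I_{2n}\cup O_{2n-2}),v)&\text{if $v$ is in no layer}.
\end{array}
\]
For $i\ge2$, the factors for layer $i$ are determined by the four disjoint sets $I_{i-2},O_{i-2},L_{i-1},L_i$. The factors in the last line are determined by these sets for $i=2n$. Dynamic programming over the states $(i,I_{i-1},O_{i-1},L_i)$ thus sums the products over all sequences with $I_{2n}=E$, using $O(n5^n)$ transitions. \qed
\end{proof}

\subsection{The lower bound under preferred semantics}

Among these three bounds, only the one for preferred semantics is exponential in the number of attacks. On almost every graph, this dependence is necessary.

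\begin{theorem}\label{th-circuit}
There are constants $c,K>0$ such that, for all $n$ and $q$, the graph $G\sim D(n,q)$ has the following property with probability at least $1-2^{-n}$. For every $E\subseteq A$ with $\mu=q(n-|E|)^2\ge Kn$:
\begin{enumerate}
\item some sum-product circuit of size at most $2^{3\mu}$ computes $p(E^{pr})$;
\item every sum-product circuit that approximates $p(E^{pr})$ has size at least $2^{c\mu}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed $E$, Chernoff's bound gives $m_E\le2\mu$, except with probability $e^{-\mu/3}$. The conclusion of Proposition~\ref{p-embed} holds on $A\setminus E$, except with probability $2^{-\gamma\mu}$. For large $K$, these probabilities sum to at most $4^{-n}$. So, with probability at least $1-2^{-n}$, both statements hold for all relevant $E$. The first claim then follows from Proposition~\ref{p-upper}.

For the second claim, embed in $A\setminus E$ the checker of Proposition~\ref{p-expander}, with $r^2=\Omega(\mu)$. Take the set $U$ and the setting given there. Let $\Gamma$ be a circuit of size $s$ that approximates $p(E^{pr})$ within a factor $\lambda$. After substituting zeros and ones, it approximates the right side of (\ref{e-family}).

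\emph{Step 1: removing the complements.} Substitute $p_y=\tau y$, using the cells $y\in V$ as names of variables. Each node now computes a polynomial in $\tau$. Eliminate the nodes that compute zero. For each other node, consider the coefficient of the lowest power of $\tau$. By induction, it is a polynomial with nonnegative coefficients, homogeneous of degree equal to that power. In particular, these lowest coefficients never cancel.

Hence the lowest coefficient $f$ of the output is computed by a circuit of size at most $s$ whose leaves are variables and nonnegative constants. To obtain it, replace $\tau y$ by $y$ and $1-\tau y$ by $1$. At a sum whose inputs have different lowest powers, keep only the input with the smaller one.

By Proposition~\ref{p-expander}, the lowest coefficient of (\ref{e-family}) is
\[
f_0=\sum_{J\subseteq U\text{ independent}}\ \prod_{u\in J}x_u\prod_{u\in U\setminus J}x'_u .
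\]
Letting $\tau\to0$ shows that the two lowest powers agree and that $\lambda^{-1}f_0\le f\le\lambda f_0$ at all positive points. Put $y=e^{\theta\omega_y}$ for an arbitrary real vector $\omega$, and let $\theta\to\infty$. It follows that every linear function has the same maximum on the exponent vectors of $f$ as on those of $f_0$. So these two sets of vectors have the same convex hull. The convex hull of a set of $0/1$ vectors has all of them as vertices and contains no other integer point. Therefore $f$ and $f_0$ have the same monomials.

\emph{Step 2: splitting into products.} We claim that $f$ is a sum of at most $s$ products $gg'$ of polynomials with nonnegative coefficients, where $g$ is homogeneous and $|U|/3\le\deg g\le2|U|/3$. Descend from the output, always to an input of largest degree, and stop at the first node of degree at most $2|U|/3$. Its polynomial $g$ has degree at least $|U|/3$. Replacing this node by zero gives $f=gg'+f'$. Here $g'$ has nonnegative coefficients, and $f'$ is zero or is computed by a smaller circuit of the same kind. Repeating this proves the claim.

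\emph{Step 3: each product has few monomials.} Fix a nonzero product $gg'$. The product of any monomial of $g$ with any monomial of $g'$ is a monomial of $f_0$, so it contains exactly one of $x_u,x'_u$ for each $u\in U$. Consequently all monomials of $g$ involve the same set $U_1$ of vertices, and all monomials of $g'$ involve $U\setminus U_1$. This partition is crossed by at least $r^2/250$ edges.

For a crossing edge $uv$ with $u\in U_1$, it cannot happen that $x_u$ occurs in $g$ and $x_v$ occurs in $g'$. So the set $W$ of those $u\in U$ for which $x_u$ does not occur in $gg'$ covers all crossing edges. Since degrees are at most $5$, we have $|W|\ge r^2/1250$.

In a graph of maximum degree at most $5$, at least a fraction $1/33$ of the independent sets contain a given vertex $u$. Indeed, on the sets without $u$, the map that adds $u$ and deletes its neighbours is at most $32$-to-one. Delete the vertices of $W$ one at a time and apply this bound each time. It shows that at most a fraction $(32/33)^{|W|}$ of the independent subsets of $U$ avoid $W$. So $gg'$ contains at most this fraction of the monomials of $f$, and
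\[
s\ge(33/32)^{r^2/1250}=2^{\Omega(\mu)}.
\]
This proves the second claim. \qed
\end{proof}

\begin{example}
Take $q=1/2$. For almost every loop-free graph on $n$ arguments, and every $E$ with $|E|\le n/2$, the optimal size is $2^{\Theta(n^2)}$ under preferred semantics and $2^{O(n)}$ under complete and grounded semantics. Some dense graphs are exceptions. In a bipartite graph, preferred and stable extensions coincide in every world \cite{Dung}, so $p(E^{pr})=P_E\prod_{v\notin E}\mathrm{out}(v)$.
\end{example}

The theorem also shows that translations into certain attacks cannot be made economical.

\begin{corollary}
Let $G$, $E$ and $\mu$ satisfy the conclusion of Theorem~\ref{th-circuit}. Consider a PrAG with certain attacks and $n'$ arguments, in which each argument probability is a constant or one of the values $p(x),\bar p(x)$ of $G$. If some fixed set is a preferred extension of it with probability $p(E^{pr})$ for every $p$, then $n'=\Omega(\mu)$.
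\end{corollary}

\begin{proof}
The sum over its worlds is a sum-product circuit of size $O(n'2^{n'})$. \qed
\end{proof}

\section{Computational properties}

Theorem~\ref{th-circuit} does not cover algorithms that subtract, divide or branch on the probabilities. For these we use a complexity assumption. The \emph{randomized Exponential Time Hypothesis} (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $N$ variables in time $O(2^{\delta N})$. We use three known results.

\begin{itemize}
\item \emph{Sparsification} \cite{IPZ}. For all $\kappa$ and $\epsilon>0$, a $\kappa$-CNF with $N$ variables can be written, in time $2^{\epsilon N}N^{O(1)}$, as a disjunction of at most $2^{\epsilon N}$ $\kappa$-CNFs on the same variables with $O(N)$ clauses each.
\item \emph{Isolation} \cite{CIKP}. Under rETH, 3-SAT still requires randomized time $2^{\Omega(N)}$ for formulas promised to have at most one model.
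\item \emph{List decoding} \cite{GS}. Given values at $L$ distinct points of a prime field $\mathbb F_M$, all polynomials of degree at most $d$ that agree with more than $\sqrt{dL}$ of them can be listed in randomized time polynomial in $L$ and $\log M$.
\end{itemize}

By the first two, rETH yields a constant $\delta_0>0$ with the following property.
\begin{description}
\item[(U)] No randomized algorithm with running time $O(2^{\delta_0N})$ finds, with probability at least $1/2$, the model of every uniquely satisfiable 3-CNF with at most $N$ variables and at most $N$ clauses.
\end{description}

We now describe the random inputs. Let $q(n)$, $e(n)$ and $b(n)$ be computable in time $n^{O(1)}$, with $q$ rational and non-increasing, and $e,b$ integral. A \emph{random input} of order $n$ consists of $G\sim D(n,q)$, the set $E=\{1,\dots,e\}$, and independent probabilities $p(x)$, each uniform on $\{j/2^b\mid1\le j\le2^b\}$.

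\begin{theorem}\label{th-average}
Assume rETH. There are constants $c,K>0$ with the following property. Suppose that $m=qn^2\ge Kn$ and $e\le n/2$ for all large $n$. Then no randomized algorithm, for all large $n$, runs in time $2^{cm/\log m}$ and outputs the exact value $p(E^{pr})$ of a random input
\begin{enumerate}
\item with probability at least $0.99$, if $6\log n\le b\le n^2$; or
\item with probability at least $2^{-cm/\log m}$, if $b=n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. We contradict (U) when $c$ is small enough.

\emph{Encoding the model as a number.} Let $\psi$ be a formula as in (U), with $N$ large, and read its model $x^*$ as an integer below $2^N$. Take new variables $x'$, as many as $\psi$ has. The condition $\psi(x)\wedge(x'<x)$ has exactly $x^*$ solutions. It is computed by a Boolean circuit with $O(N)$ nodes of fan-in and fan-out at most two. Introduce a variable and at most four defining clauses for each gate, and a unit clause for the output. The resulting 3-CNF $\varphi$ has $N'=O(N)$ variables, at most $13$ occurrences of each, and exactly $x^*$ models. Proposition~\ref{p-cnf} gives a checker for it with $40$ tables and size $O(\sqrt{N\log N})$.

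\emph{Choosing the graph.} Take the least $n$ with $m\ge K_1N\log N$. Here $K_1$ is an absolute constant, large enough that the checker has size at most $\gamma\sqrt{m/4}$. Since $q$ is non-increasing, $m\le4K_1N\log N$. Hence
\[
m/\log m\le4K_1N,\qquad n=O(N\log N),\qquad N=o(n^2).
\]
Sample $G\sim D(n,q)$, generating its part on $A\setminus E$ as in Proposition~\ref{p-embed}, and try to embed the checker there. Let $\Phi$ be the polynomial $p(E^{pr})$ of $G$. It has $d\le n^2$ variables and degree at most $d$. If the embedding succeeds, then (\ref{e-family}) gives a known point $p^*\in\{0,\frac12,1\}^d$ with
\[
2^{N'}\Phi(p^*)=x^*.
\]

\emph{Random queries.} Fix $G$ and the embedding. Let $M\le2^b$ be an odd prime and let $L<M$. Choose $y,z\in\mathbb F_M^d$ uniformly and independently. The points
\[
P(\tau)=p^*+\tau y+\tau^2z\qquad(\tau=1,\dots,L)
\]
are uniform and pairwise independent in $\mathbb F_M^d$. For each point, replace each coordinate $a$ by $j/2^b$, where $j$ is chosen independently and uniformly among the integers in $[1,2^b]$ with $j\equiv2^ba\pmod M$. Each resulting probability assignment is within total variation distance $dM/2^b$ of a uniform one.

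Run the algorithm on each assignment, with fresh coins. A correct answer has a power of two as its denominator, and its residue modulo $M$ is $\Phi(P(\tau))$. Treat answers of any other form as $0$. The events that the answers are correct are pairwise independent. Moreover, $\Phi(P(\tau))$ is a polynomial in $\tau$ of degree at most $2n^2$, and its value at $0$ determines $x^*$ modulo $M$.

\emph{Case 1.} By Markov's inequality, with probability at least $0.9$ the graph $G$ is such that the algorithm succeeds with conditional probability at least $0.9$. With probability at least $0.8$, this holds and the embedding succeeds. Assume so.

Take $L=n^3$, and use $N$ different primes $M$ between $n^3$ and $2n^3$. Since $dM/2^b\le2/n$, each answer is correct with probability at least $0.89$. By Chebyshev's inequality, for each prime at least $3L/4$ answers are correct, except with probability $O(n^{-3})$. In that event, $\Phi(P(\tau))$ is the only polynomial of degree at most $2n^2$ with this much agreement, and list decoding finds it. With probability $1-o(1)$, this happens for all $N$ primes. The Chinese remainder theorem then gives $x^*$.

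\emph{Case 2.} Put $\varepsilon=2^{-cm/\log m}$. With probability at least $\varepsilon/2$, the graph $G$ is such that the conditional success probability is at least $\varepsilon/2$. The exceptional event of Proposition~\ref{p-embed} has probability at most $2^{-\gamma m/4}\le\varepsilon/4$. So, with probability at least $\varepsilon/5$, we obtain such a graph together with an embedding. Assume so.

Take a prime $M$ between $2^N$ and $2^{N+1}$, found by sampling, and put $L=\lceil200n^2/\varepsilon^2\rceil$. For small $c$ we have $L<M$. Since $N=o(n^2)$, we also have $dM/2^b\le\varepsilon/4$. Thus each answer is correct with probability at least $\varepsilon/4$. By Chebyshev's inequality, at least $\varepsilon L/8$ answers are correct, except with probability $16/(\varepsilon L)=o(1)$. Since $\varepsilon L/8>\sqrt{2n^2L}$, list decoding yields a list of candidates that contains $x^*$. We test each candidate on $\psi$. Repeating the whole procedure $O(1/\varepsilon)$ times, with fresh graphs, finds $x^*$ with probability at least $1/2$.

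In both cases the total time is $2^{O(cN)}N^{O(1)}$, with an absolute constant in the first exponent. For small $c$, this contradicts (U). \qed
\end{proof}

In the worst case, the same encoding also determines the base of the exponential. The Strong Exponential Time Hypothesis (SETH) states that, for every $\epsilon>0$, there is a $\kappa$ such that $\kappa$-SAT cannot be solved in time $O((2-\epsilon)^N)$.

\begin{corollary}
Assume SETH, and let $0<\epsilon<1$. Consider PrAGs with $n$ certain arguments, in which $u$ attacks have probability $1/2$ and the others are certain. No algorithm computes $p(\emptyset^{pr})$ for them in time $(2-\epsilon)^u\,2^{o(n^2/\log n)}$.
\end{corollary}

\begin{proof}
Fix $\kappa$ and a small $\epsilon'>0$. Sparsify a given $\kappa$-CNF with parameter $\epsilon'$, and in each resulting formula branch on the $\epsilon'N$ most frequent variables. This gives at most $2^{2\epsilon'N}$ formulas with a bounded number of occurrences per variable. Apply Proposition~\ref{p-cnf}, with all cells available, and Proposition~\ref{p-checker}. Each formula becomes a PrAG with $u\le N$ and $n^2/\log n=O(N)$, and it is satisfiable exactly when $p(\emptyset^{pr})>0$. The assumed algorithm solves $\kappa$-SAT in time $(2-\epsilon)^N2^{2\epsilon'N+o(N)}$ for every $\kappa$, contrary to SETH. \qed
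\end{proof}

\section{Related work}

\paragraph{Complexity and algorithms for probabilistic argumentation}
The classical complexity of extension probabilities is determined in \cite{FFP}, and for models with dependencies in \cite{FFF}. Popescu and Wallner \cite{PW} refine the counting classes and give a tree-decomposition algorithm for complete semantics. These results do not separate $2^{O(n)}$ from $2^{\Theta(n^2)}$, and they do not give lower bounds for random inputs. To our knowledge, Theorems~\ref{th-circuit} and~\ref{th-average} have no earlier counterparts. Proposition~\ref{p-upper} is a direct adaptation of \cite{Liao}. The experiments of that paper concern certain attacks, so our theorems do not contradict them. Nor do they exclude sampling \cite{Li}, which estimates $p(E^{pr})$ within a fixed additive error in time $2^{O(n)}$.

\paragraph{Encoding formulas in small graphs}
Proposition~\ref{p-checker} is a circuit version of the reduction of Dimopoulos and Torres \cite{DT}. Reading arguments as NOR gates is standard; see, for example, \cite{Zaninotto}. The tables use the classical square-root construction for circuits of unbounded fan-in \cite{Dancik}. Kowalik and Soca{\l}a \cite{KS} use a colouring of a sparse formula to place its $N$ variables on the edges of a graph with $O(\sqrt N)$ vertices, and obtain a worst-case bound of $2^{\Omega(n^2)}$ for list edge colouring under the Exponential Time Hypothesis. Their lists can name variables. Here the names must be stored in the attack relation, which costs the logarithmic factor in Proposition~\ref{p-cnf}.

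\paragraph{Lower bounds for monotone circuits}
Passing to lowest-order terms goes back to Jerrum and Snir \cite{JS}, and Step 2 of Theorem~\ref{th-circuit} is a standard decomposition \cite{Valiant}. Step 3 follows the method of Bova et al.\ \cite{Bova} for formulas defined on expanders; see also \cite{Srinivasan} for strongly exponential monotone bounds. Those papers study particular, specially chosen functions. What is added here is that such a function, with $\Omega(\mu)$ variables, can be recovered from $p(E^{pr})$ on almost every argument graph, even when $\mu$ is quadratic in the number of arguments.

\paragraph{Random graphs and average-case hardness}
The depth-first search argument is from \cite{BKS}. Cutting a long path into segments and joining them with fresh random edges is familiar from work on complete minors \cite{FKO}. Our embedding must also preserve admissibility, which is the purpose of Proposition~\ref{p-stretch}. Evaluating a polynomial through random queries is due to Lipton \cite{Lipton}. It was combined with list decoding in \cite{CPS}, and applied to random inputs of finite precision in \cite{GK}.

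\section{Conclusions and future work}

We have studied how far possible worlds can be avoided when attacks are uncertain. Under complete and grounded semantics, sums over sets of arguments suffice. Under preferred semantics, on almost every sufficiently dense graph, sum-product circuits need size exponential in the number of attacks outside $E$, as long as this number exceeds a constant multiple of $n$. Assuming rETH, arbitrary exact algorithms save at most a logarithmic factor in the exponent on the random inputs of Section 6.

Three questions remain. First, can the factor $\log m$ be removed from Theorem~\ref{th-average}? Second, what is the best constant in the exponent of Theorem~\ref{th-circuit}? Ours is very small, so the bound says nothing about graphs of the sizes used in experiments. Third, how hard is relative approximation of $p(E^{pr})$ when the probabilities are random? Theorem~\ref{th-circuit} concerns circuits that work for all probability assignments, and Theorem~\ref{th-average} concerns exact answers, so neither settles this.

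\end{document}
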